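\documentclass{ifacconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\nv}{{\sf v}}
\newcommand{\tr}{\intercal}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Vertex Condition for Convex Control Lyapunov
Functions Via Epigraph Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Villanueva, Oravec, Paulen,
and Houska on nonlinear discrete-time systems with convex constraints and
additive disturbances. Given bounds on the interpolation errors of the
dynamics and the stage cost, a function with a configuration-constrained
polyhedral epigraph satisfies a min--max dissipation inequality everywhere
if it satisfies a tightened one at its vertices. The proof assigns the
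actual interpolation error to each vertex involved. The required successor
is then exactly a mean of points of the epigraph, so no chain of estimates
is needed. Hypotheses and constants are unchanged.
\end{abstract}

\begin{keyword}
Control Lyapunov Functions,
Non-Linear Control Systems,
Robust Control,
Polyhedral Computing
\end{keyword}

\end{frontmatter}

\section{Introduction}

Control Lyapunov Functions (CLFs) certify a feedback design through an
inequality that must hold at every state \citep{Artstein1983}. To compute
one, it helps to reduce this requirement to finitely many points. The model
for such reductions is the vertex control law of \cite{Gutman1986}: for a
linear system, inputs that keep the vertices of a polytope inside it can be
averaged to keep all of its points inside.

The configuration-constrained polytopes of \cite{Villanueva2024} make vertex
conditions accessible to optimization, because their vertices depend linearly
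on their facet offsets. \cite{Houska2026} used polyhedra of this type as
epigraphs of CLFs for linear systems with convex costs. In that setting the
right-hand side of the Lyapunov inequality is convex in the state, which is
why checking the vertices suffices.

For nonlinear systems this convexity is lost. One remedy is to regard the
error of an affine interpolant as a disturbance, as in the hybridization
methods of \cite{Asarin2007} and \cite{Girard2012}. Similarly, \cite{Li2015}
verify piecewise affine Lyapunov functions through tightened inequalities on
a triangulation. Another remedy is to bound the dynamics by convex functions,
as \cite{Badalamenti2026} do to propagate polytopic tubes for
difference-of-convex systems.

The result considered here is Theorem~1 of \cite{Villanueva2025}, a vertex
condition that allows nonlinear dynamics, non-convex costs, and disturbances
at the same time. Its original proof, the only one known to the present
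author, interpolates between the vertices of one region. It then forms a
common cost margin and a common disturbance set for these vertices, and
estimates the cost and the worst-case successor separately. A chain of
inequalities between extended-valued maxima joins the two estimates.

\subsection*{Contributions}

This paper proves the same theorem, under the same interpolation error bounds
(Assumptions~\ref{ass::f} and~\ref{ass::L}), with an identity in place of
those estimates. Once a state and its interpolated input are fixed, the
interpolation errors are one known vector and one known number. Adding these
same errors to the successor and the cost of every vertex involved gives
points of the epigraph. Their mean is exactly the point whose membership in
the epigraph has to be shown. The only outside result used, apart from the
definition of faces and vertices, is Carath\'eodory's theorem.

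The choice of vertices and the interpolated input are those of
\cite{Villanueva2025}, and the averaging principle is that of
\cite{Gutman1986}. Reading a Bellman inequality as invariance of an epigraph
is standard in viability theory; see \cite{Aubin1996}. The contribution is
the shorter argument that results from combining these ideas with the exact
errors.

\subsection*{Outline}

Section~\ref{sec::OC} states the assumptions and the dissipation inequality.
Section~\ref{sec::CCCLF} proves Theorem~\ref{thm::CLF} and derives a feedback
law. Section~\ref{sec::cases} shows by two examples that neither restriction
on the interpolation weights can be omitted. Section~\ref{sec::conclusion}
summarizes.

\subsection*{Notation}

Throughout, $n=n_{\mathrm x}+1$, $\Delta_n\subset\mathbb R^n$ is the unit
simplex, $e_n$ is the last unit vector, and $\mathrm{cvx}$ is the convex hull.
The indicator $I_{\mathbb X}$ equals $0$ on $\mathbb X$ and $\infty$ elsewhere,
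and any sum containing an infinite indicator equals $\infty$. We write
$\operatorname{epi}M=\{(x,y)\mid M(x)\le y\}$. Carath\'eodory's theorem
\citep[Thm.~17.1]{Rockafellar1970} is used in the following form: a point in
the convex hull of a set of affine dimension at most $n-1$ is a convex
combination of at most $n$ points of that set.

\section{Optimal Control}
\label{sec::OC}

This section recalls the setting of \cite{Villanueva2025}.

\subsection{Nonlinear System Model}

The system is
\begin{equation}
\label{eq::sys}
x_{k+1}=f(x_k,u_k)+w_k,
\end{equation}
with continuous $f$, state constraint $x_k\in\mathbb X\subseteq
\mathbb R^{n_{\mathrm x}}$, inputs $u_k\in\mathbb U\subseteq
\mathbb R^{n_{\mathrm u}}$, and disturbances $w_k\in\mathbb W\subseteq
\mathbb R^{n_{\mathrm x}}$. The three sets are non-empty, closed, and convex,
and the last two are bounded. A norm $\|\cdot\|$ on state--input pairs is
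fixed.

\begin{assumption}
\label{ass::f}
For some $\gamma,\alpha\ge0$, all $\theta\in\Delta_n$, and all
$a_1,\ldots,a_n\in\mathbb X\times\mathbb U$,
\[
\Big\| f\Big(\sum_i\theta_ia_i\Big)-\sum_i\theta_if(a_i)\Big\|_\infty
\le\gamma\max_{j,k}\|a_j-a_k\|^\alpha .
\]
\end{assumption}

\subsection{Stage Cost}

Performance is measured by a Lipschitz continuous stage cost
$L:\mathbb X\times\mathbb U\to\mathbb R_+$, which need not be convex.

\begin{assumption}
\label{ass::L}
For some $\sigma\ge0$ and $\beta\ge1$, all $\theta\in\Delta_n$, and all
$a_1,\ldots,a_n\in\mathbb X\times\mathbb U$,
\[
L\Big(\sum_i\theta_ia_i\Big)-\sum_i\theta_iL(a_i)
\le\sigma\max_{j,k}\|a_j-a_k\|^\beta .
\]
\end{assumption}

Since points may be repeated, both assumptions also apply to fewer than $n$
points.

\subsection{Control Lyapunov Functions}

A generalized CLF with drift $d\in\mathbb R$ is a convex, non-negative,
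radially unbounded function $M$, with $\infty$ allowed as a value, such that
\begin{equation}
\label{eq::CLF}
\begin{aligned}
M(x)+d\ \ge\ \min_{u\in\mathbb U}\max_{w\in\mathbb W}\ &
\big[\,L(x,u)+I_{\mathbb X}(x)\\
&\ +M(f(x,u)+w)\,\big]
\end{aligned}
\end{equation}
for all $x\in\mathbb R^{n_{\mathrm x}}$. This dissipation inequality is trivial
where $M(x)=\infty$. At any other state, it holds provided that
$x\in\mathbb X$ and some $u\in\mathbb U$ satisfies
\begin{equation}
\label{eq::epi}
\forall w\in\mathbb W,\qquad
\begin{bmatrix} f(x,u)+w\\ M(x)+d-L(x,u)\end{bmatrix}
\in\operatorname{epi}M .
\end{equation}

\section{Configuration-Constrained Control Lyapunov Functions}
\label{sec::CCCLF}

We now verify~\eqref{eq::epi} for polyhedral epigraphs.

\subsection{Configuration-Constrained Polyhedral Epigraphs}

For a parameter $z=(z_1,z_2)$, let
\[
\mathcal P(z)=\{(x,y)\in\mathbb R^n\mid
G_1x\le z_1,\ G_2x+h_2y\le z_2\},
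\]
where the second block of inequalities is non-empty, $h_2<0$, and $G_1x\le0$
only for $x=0$. By definition, a configuration consists of a matrix $E$ and
linear maps $p_i(z)=(V_iz,\,s_i^\tr z)$, $i=1,\ldots,\nv$, that give the
vertices of $\mathcal P(z)$ whenever $Ez\le0$, so that
\begin{equation}
\label{eq::vrep}
\mathcal P(z)=\mathrm{cvx}\big(p_1(z),\ldots,p_\nv(z)\big)+\mathbb R_+e_n .
\end{equation}
The set $\mathcal P(z)$ is then the epigraph of a convex piecewise affine
function $M_z$ with compact domain $\operatorname{dom}M_z$. We write
$p_i(z)=(v_i,y_i)$ and note that $M_z(v_i)\le y_i<\infty$.

\subsection{Configuration-Constrained Generalized CLFs}

Let $\mathcal N_i$ consist of all $j$ for which the vertices $i$ and $j$ lie on
a common facet. For vertex inputs $u_1,\ldots,u_\nv$, put
\begin{gather*}
\ell_i=\max_{j,k\in\mathcal N_i}\|(v_j,u_j)-(v_k,u_k)\|,
\qquad \kappa_i=\sigma\ell_i^\beta,\\
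\mathcal E_i=\{e\in\mathbb R^{n_{\mathrm x}}\mid
\|e\|_\infty\le\gamma\ell_i^\alpha\},
\qquad \mathbb D_i=\mathcal E_i+\mathbb W .
\end{gather*}
The following statement is Theorem~1 of \cite{Villanueva2025}.

\begin{theorem}
\label{thm::CLF}
Suppose that Assumptions~\ref{ass::f} and~\ref{ass::L} are satisfied,
$Ez\le0$, $d\in\mathbb R$, and $u_1,\ldots,u_\nv\in\mathbb U$. If
\begin{equation}
\label{eq::vertex}
\begin{aligned}
M_z(v_i)+d\ \ge\ &L(v_i,u_i)+\kappa_i+I_{\mathbb X}(v_i)\\
&+M_z(f(v_i,u_i)+\delta)
\end{aligned}
\end{equation}
for every $i$ and every $\delta\in\mathbb D_i$, then $M=M_z$
satisfies~\eqref{eq::CLF} at every $x\in\mathbb R^{n_{\mathrm x}}$.
\end{theorem}

\begin{pf}
Let $M_z(x)<\infty$. An inequality of the second block is active at
$(x,M_z(x))$. As $h_2<0$, it cuts out a bounded face of $\mathcal P(z)$, of
dimension at most $n-1$. Carath\'eodory's theorem in this face gives a convex
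combination
\begin{equation}
\label{eq::weights}
\begin{bmatrix}x\\ M_z(x)\end{bmatrix}
=\sum_{i\in\mathcal N}\theta_i\begin{bmatrix}v_i\\ y_i\end{bmatrix}
\end{equation}
of at most $n$ vertices on a common facet. By~\eqref{eq::vertex}, all $v_i$
lie in $\mathbb X$, and hence so does $x$. Set
$u=\sum_{i\in\mathcal N}\theta_iu_i\in\mathbb U$ and
\[
\begin{bmatrix}e\\ c\end{bmatrix}
=\begin{bmatrix}f(x,u)\\ L(x,u)\end{bmatrix}
-\sum_{i\in\mathcal N}\theta_i
\begin{bmatrix}f(v_i,u_i)\\ L(v_i,u_i)\end{bmatrix}.
\]
For each $i\in\mathcal N$ we have $\mathcal N\subseteq\mathcal N_i$, so
Assumptions~\ref{ass::f} and~\ref{ass::L} give $e\in\mathcal E_i$ and
$c\le\kappa_i$. For any $w\in\mathbb W$, taking $\delta=e+w$
in~\eqref{eq::vertex} therefore puts each of the points on the left of the
identity
\[
\sum_{i\in\mathcal N}\theta_i
\begin{bmatrix}f(v_i,u_i)+e+w\\ y_i+d-L(v_i,u_i)-c\end{bmatrix}
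=\begin{bmatrix}f(x,u)+w\\ M_z(x)+d-L(x,u)\end{bmatrix}
\]
in $\mathcal P(z)$. Since $\mathcal P(z)$ is convex, it contains the point on
the right. This is~\eqref{eq::epi}. \hfill$\diamond$
\end{pf}

\begin{remark}
The step~\eqref{eq::weights} is shared with the original proof. That proof
continues with $\min_{i\in\mathcal N}\kappa_i$ and
$\bigcap_{i\in\mathcal N}\mathbb D_i$, exchanges a sum with a maximum, and
applies Jensen's inequality to $M_z$ and to $I_{\mathbb X}$; see
\citet[(10)--(12)]{Villanueva2025}. Here, the identity replaces all three of
those displays. No maximum over disturbances and no infinite value enters the
calculation.
\end{remark}

\begin{remark}
\label{rem::template}
The sets $\mathcal N_i$ may also be read off a template $\mathcal P(\bar z)$,
with $E\bar z\le0$, in which every inequality defines a facet. If vertices
merge at $z$, these sets can be smaller than those of $\mathcal P(z)$. The
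original proof does not discuss this case. The theorem holds for it too, and
only~\eqref{eq::weights} needs checking.

Let row $r$ of the second block be active at $q=(x,M_z(x))$, and pick $\bar q$
on the corresponding facet of the template. Let $\mathcal I$ contain those $i$
for which row $r$ is active both at $p_i(z)\in\mathcal P(z)$ and at
$p_i(\bar z)\in\mathcal P(\bar z)$. For $\varepsilon>0$, row $r$ is active at
$q+\varepsilon\bar q\in\mathcal P(z+\varepsilon\bar z)$.
By~\eqref{eq::vrep}, this point is a convex combination of those vertices
$p_i(z)+\varepsilon p_i(\bar z)$ at which row $r$ is active. Slacks are
additive and non-negative, so these vertices have $i\in\mathcal I$. Letting
$\varepsilon\to0$ yields $q\in\mathrm{cvx}\{p_i(z)\mid i\in\mathcal I\}$. This
set lies in a hyperplane, so Carath\'eodory's theorem
gives~\eqref{eq::weights} with $|\mathcal N|\le n$ and
$\mathcal N\subseteq\mathcal I$. The vertices indexed by $\mathcal I$ share a
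facet of the template, as required.
\end{remark}

\subsection{Feedback Synthesis}

The input constructed in the proof does not depend on $w$. It therefore
defines a feedback law with the guarantees described
in~\citet[Cor.~1]{Villanueva2025}.

\begin{corollary}
\label{cor::feedback}
Let the hypotheses of Theorem~\ref{thm::CLF} hold. For each
$x\in\operatorname{dom}M_z$, choose a representation~\eqref{eq::weights} by at
most $n$ vertices on a common facet, and set
$\mu(x)=\sum_{i\in\mathcal N}\theta_iu_i\in\mathbb U$. Then every trajectory
of~\eqref{eq::sys} under $\mu$ that starts in $\operatorname{dom}M_z$ stays in
$\operatorname{dom}M_z\subseteq\mathbb X$, and for all $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}L(x_k,\mu(x_k))
\le d+\frac{M_z(x_0)-\min M_z}{K}.
\]
\end{corollary}

\begin{pf}
The proof of Theorem~\ref{thm::CLF} gives
$M_z(x_{k+1})\le M_z(x_k)+d-L(x_k,\mu(x_k))<\infty$. Sum over $k$.
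\hfill$\diamond$
\end{pf}

\section{Case Studies}
\label{sec::cases}

The proof places two restrictions on the vertices used to interpolate: they
share a facet, and there are at most $n$ of them. Without either one, the
interpolated input can violate~\eqref{eq::epi}. In both examples,
$\mathbb U=[-1,1]$, $\mathbb W=\{0\}$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Vertices on Different Facets}

Let $\mathbb X=[-1,1]$, $f(x,u)=u$, $L=0$, and $\gamma=\sigma=d=0$. The
function $M_z(x)=|x|+I_{\mathbb X}(x)$ has vertices over $-1$, $0$, and $1$,
and the inputs $u_i=|v_i|$ satisfy~\eqref{eq::vertex}. Writing $x=0$ as the
midpoint of the two outer vertices uses only $n=2$ points. However, it gives
$u=1$, and $M_z(f(0,1))=1>0=M_z(0)+d$.

\subsection{Too Many Vertices on One Facet}

Let $\mathbb X=[-1,1]^2$, $M_z=I_{\mathbb X}$, $f=0$, $\gamma=0$, and
$L(x,u)=3-x^\tr x-u^2$. Here $n=3$, and the left side of the inequality in
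Assumption~\ref{ass::L} equals
\[
\sum_{j<k}\theta_j\theta_k\|a_j-a_k\|^2
\le\frac13\max_{j,k}\|a_j-a_k\|^2 .
\]
We may thus take $\sigma=1/3$ and $\beta=2$. At each corner $v_i$ of the
square, let $u_i$ be the product of the two coordinates of $v_i$. The pairs
$(v_i,u_i)$ form a regular tetrahedron with squared edge length $8$, and $L$
vanishes at each of them. Hence~\eqref{eq::vertex} holds with
$d=\kappa_i=8/3$.

Giving equal weights to all four corners at $x=0$ yields $u=0$. The closed
loop then rests at the origin at a cost of $3>d$ per step. In particular, the
performance bound in \citet[Cor.~1]{Villanueva2025} must be read with weights
as in Corollary~\ref{cor::feedback}, and not with arbitrary convex weights.
Such weights give $u=\pm1$ at the origin, at a cost of $2<d$.

\section{Conclusion}
\label{sec::conclusion}

Under Assumptions~\ref{ass::f} and~\ref{ass::L}, the vertex condition of
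\cite{Villanueva2025} follows from two convex combinations with the same
weights. The first writes a point of the graph of $M_z$ in terms of the
vertices of one facet. The second writes its successor in terms of the
successors of those vertices, each shifted by the actual interpolation error.
Convexity of the epigraph then gives the dissipation inequality, with the
original constants.

\end{document}
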